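# Contractive Plug-and-Play Priors for Compressed Sensing at the Optimal Sampling Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Asif, Wohlberg, and Kamilov proposed to analyze *plug-and-play priors (PnP)* through two properties: a restricted eigenvalue condition over the range of the denoiser, and contractivity of the PnP update over that range. We observe that their hypotheses force the measurement matrix to be injective, and then show that both properties are nevertheless attainable in compressed sensing. For any $N$ signals we construct one Lipschitz denoiser, independent of the matrix, that fixes them all. With $O(\log N)$ Gaussian measurements, both properties hold simultaneously for all measurement vectors. PnP then has a unique fixed point, converges at a dimension-free linear rate, is Lipschitz in the data, and recovers all $N$ signals exactly. The number of measurements is optimal. For every Lipschitz generative model, this gives the guarantee of Bora et al. without a nonconvex projection. We also show that Gaussian smoothing makes PnP contractive for given Lipschitz autoencoders.

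## 1 Introduction

Compressed sensing seeks a signal $x^*\in\mathbb R^n$ from $m\ll n$ measurements

$$y=Ax^*+e. \tag{1}$$

*Compressed sensing using generative models (CSGM)* [2] supplies the missing information through the range of a generator. It has optimal recovery guarantees, but its estimator solves a nonconvex problem and can be discontinuous in $y$. *Plug-and-play priors (PnP)* [3] instead alternate gradient steps with a denoiser that is chosen without knowledge of $A$.

Liu et al. [1] proposed a way to combine the strengths of the two. Suppose that $A$ satisfies the *set-restricted eigenvalue condition (S-REC)* over the range of the denoiser, and that the PnP update is a contraction over that range. Then PnP has a unique fixed point, and it recovers every signal that the denoiser leaves unchanged. They suggested the design of priors with suitably restricted ranges as a research direction.

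It is not evident that such priors exist. As we show below, the assumptions of [1] make the denoiser surjective, so they cannot hold when $m<n$. Nonexpansive and continuous proximal denoisers meet similar obstructions.

We solve this design problem for arbitrary finite signal sets, and hence to any prescribed accuracy for arbitrary Lipschitz generative models. Requiring a matrix-independent Lipschitz denoiser, a contractive update, and a Lipschitz reconstruction map costs only a constant factor in the number of measurements. The main tool is a uniform estimate for the Jacobian of a Gaussian-smoothed Lipschitz map. It also yields a recovery theorem for given encoder–decoder networks. Complete proofs are in the Supplement.

## 2 Background

**Inverse problems.** We use the data-fidelity term $g(x)=\frac12\|y-Ax\|^2$. The symbol $\|\cdot\|$ denotes Euclidean and operator norms, $w$ is a standard Gaussian vector, and $\operatorname{width}(K)=\mathbb E\sup_{v\in K}\langle w,v\rangle$. The letter $C$ denotes absolute constants that may change from line to line.

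**Compressed sensing using generative models.** A matrix satisfies S-REC over a set $M$ with constant $\mu>0$ if

$$\|Ax-Ax'\|^2\ge\mu\|x-x'\|^2\qquad\text{for all }x,x'\in M .$$

Bora et al. [2] introduced a version with additive slack. They used it to show that $O(d\log(LR/\varepsilon))$ Gaussian measurements give accuracy $\varepsilon$ for an $L$-Lipschitz generator on a $d$-dimensional ball of radius $R$. This order is optimal in general [4, 5].

**PnP.** With denoiser $D$ and step size $\gamma$, the proximal gradient form of PnP is

$$x^j=T_y(x^{j-1}),\qquad T_y(x)=D\big(x-\gamma\nabla g(x)\big). \tag{2}$$

The contraction results of [6, 7] for this iteration require $g$ to be strongly convex. Exact recovery is known for linear denoisers, whose signal model is a subspace [8]. Contractive updates have also been built from nonexpansive denoisers [9], to which Proposition 1(b) below applies.

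For nonconvex models, projected gradient methods converge linearly to $x^*$ [10, 11], and [12] treats time-varying diffusion denoisers. These analyses compare one iterate with $x^*$. They do not show that $T_y$ is a contraction, and the projections involved are generally discontinuous. Wolf et al. [13] prove recovery bounds for minimum mean squared error (MMSE) denoisers adapted to the forward model, under a condition on the convex hull of the signal set. Message passing analyses [14] are asymptotic and concern noise independent of $A$. To our knowledge, no earlier result gives contraction together with exact recovery at the optimal sampling rate for general signal sets.

**Other related work.** When $A$ is known in advance, Kirszbraun's theorem gives a Lipschitz reconstruction map tailored to it [15, 16]. Our construction borrows several ideas:

- the combination of Johnson–Lindenstrauss embedding and Kirszbraun extension from Cohen et al. [15];
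- the outer bi-Lipschitz extension of Mahabadi et al. [17];
- the quadratic envelope [18];
- Whitney-type averaging at a scale proportional to the distance from a set [19].

Gaussian smoothing is familiar from certified robustness [20] and stochastic PnP [21]. Our estimates use the variational method for suprema [22], the Maurey–Pisier rotation of Gaussian pairs [23], and an increment argument of Schechtman [24].

## 3 Recovery Analysis for PnP

We first identify denoisers that cannot work. Write $\dim S$ for the dimension of the affine hull of $S$. For $N$ points in general position, it equals $\min\{N-1,n\}$.

**Proposition 1.** *Let $D$ be continuous and fix every point of $S$. Let $A$ be any matrix with $m<\dim S$ rows.*

*(a) If $I-D$ is bounded, or $I-D$ is a contraction, or $D$ is monotone, then S-REC over $\operatorname{Im}(D)$ fails. In the first two cases $\operatorname{Im}(D)=\mathbb R^n$, so it fails for all $m<n$.*

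*(b) If $D$ is nonexpansive, then $T_y$ has infinitely many fixed points for some $y$.*

Assumption 1 of [1] includes boundedness of $I-D$. Even if this is dropped, their rate is below one only when the Lipschitz constant of $I-D$ is less than $2\mu/(\lambda-\mu)$, where $\lambda=\|A\|^2$. That makes $I-D$ a contraction whenever $\lambda\ge3\mu$. The monotone case covers all continuous proximal maps.

Our positive results need one assumption on the measurements.

**Assumption 1.** *The entries of $A$ are independent $\mathcal N(0,1/m)$ variables, and $\gamma=1$.*

**Theorem 1.** *Let $S\subset\mathbb R^n$ have $N\ge2$ points and let $0<c\le1/2$. There is a $C$-Lipschitz map $D:\mathbb R^n\to\mathbb R^n$, depending only on $S$ and $c$, such that*

$$\mathbb E\|D(s+\tau w)-s\|^2\le Cc^{-2}\tau^2\log N\qquad\text{for all }s\in S,\ \tau\ge0. \tag{3}$$

*Under Assumption 1 with $m\ge Cc^{-4}\log N$, the following hold with probability at least $1-e^{-c^2m/C}$.*

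*(a) $A$ satisfies S-REC over $\operatorname{Im}(D)$ with $\mu=1/2$.*

*(b) For all $x,x'\in\operatorname{Im}(D)$ and all $y,y'\in\mathbb R^m$,*

$$\|T_y(x)-T_{y'}(x')\|\le c\|x-x'\|+C\|y-y'\|. \tag{4}$$

*(c) Every $T_y$ has exactly one fixed point $\bar x(y)$ in $\mathbb R^n$. The map $y\mapsto\bar x(y)$ is $C$-Lipschitz on $\mathbb R^m$, and $\bar x(As)=s$ for all $s\in S$.*

No constant depends on $n$ or on the diameter, separation, or shape of $S$. Inequality (3) says that $D$ fixes $S$ and removes white Gaussian noise without being told its level. Since (4) holds for all $y$, the noise in (1) may be chosen adversarially after seeing $A$, and $x^*$ need not belong to $S$. The initialization is arbitrary, because $x^1\in\operatorname{Im}(D)$.

The order $\log N$ is optimal. Take $S=\{e_1,\dots,e_N\}$, the standard basis. By Markov's inequality, with probability at least $3/4$, at least half of the vectors $Ae_i$ have norm at most $\sqrt8$. An exact $L$-Lipschitz reconstruction map forces them to be $\sqrt2/L$ apart. Comparing volumes gives $N/2\le(1+4L)^m$.

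**Corollary 1.** *Let $\mathsf W$ be an $L$-Lipschitz map from the ball of radius $R$ in $\mathbb R^d$ to $\mathbb R^n$, and let $\varepsilon>0$. There is a $C$-Lipschitz denoiser, depending only on $\mathsf W$ and $\varepsilon$, with the following property. Fix $x^*\in\mathbb R^n$ and let Assumption 1 hold with $m\ge Cd\log(2+LR/\varepsilon)$. With probability at least $1-e^{-m/C}$, inequality (4) holds with $c=1/2$, and for all $e$ and all $x^0\in\operatorname{Im}(D)$,*

$$\|x^j-x^*\|\le2^{-j}\|x^0-x^*\|+C\Big(\min_u\|x^*-\mathsf W(u)\|+\|e\|+\varepsilon\Big).$$

Up to constants, this is the guarantee that [2] proves for a global minimizer. No randomness, expansivity, or invertibility of $\mathsf W$ is assumed.

The denoiser is built from the following smoothing of a Lipschitz map $f$:

$$H_tf(z)=\mathbb Ef(z+\sqrt t\,w),\qquad \Psi(z,\sigma)=\frac1{\sigma^2}\int_{\sigma^2}^{2\sigma^2}H_tf(z)\,dt. \tag{5}$$

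The same operation can be applied to a given encoder–decoder pair.

**Theorem 2.** *Let $f:\mathbb R^n\to\mathbb R^d$ be $L$-Lipschitz, with $L\ge1$ and $\|f(z)\|\le R$ for all $z$. Let $F:\mathbb R^d\to\mathbb R^n$ be $1$-Lipschitz with $F(0)=0$. Put*

$$K_F=\Big\{\frac{F(u)-F(u')}{\|u-u'\|}:u\ne u'\Big\},\qquad k=\max\{d,\ \log n,\ \operatorname{width}(K_F)^2\}.$$

*Let $D=F\circ\Psi(\cdot,\sigma)$, where $\sigma=C_1LR/\sqrt m$ for a suitable absolute constant $C_1$. Under Assumption 1 with $m\ge CL^4k$, the following holds with probability at least $1-e^{-m/(CL^2)}$. For every $\|y\|\le3R$, the map $T_y$ has a unique fixed point $\bar x$, and $\|x^j-\bar x\|\le2^{2-j}R$ for all $x^0$ and $j\ge1$. If $x^*=F(u^*)$ and $\|u^*\|,\|e\|\le R$, then*

$$\|\bar x-x^*\|\le2\|\Psi(x^*,\sigma)-u^*\|+CL\|e\| .$$

The first term is controlled by the encoder's error under white Gaussian noise, which can be estimated by sampling. Theorem 1 eliminates this term by letting $\sigma$ depend on the input.

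Both proofs must overcome the same difficulty. The gradient step multiplies differences by

$$B=I-A^{\mathsf T}A,$$

which stretches a typical vector by about $\sqrt{n/m}$. Multiplying Lipschitz constants therefore cannot give a contraction. Moreover, the Jacobian of $D$ is evaluated at a point that depends on $A$ and on an arbitrary $y$. We show that this point is a typical Gaussian perturbation plus a shift of controlled Euclidean length. After smoothing, such a shift is too short to align the Jacobian with $Bv$, for any secant direction $v$ of the range.

## 4 Conclusion and Future Work

The mechanism proposed in [1] can be realized at the sampling rate of CSGM, with a denoiser that does not depend on the matrix. Under Gaussian measurements, matrix-specific artifact-removal priors can therefore improve the worst-case sample complexity of stable recovery by at most a constant factor.

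Theorem 1 is an existence result. Its denoiser uses all $N$ points, and we do not claim that it is a small network or can be evaluated efficiently. Theorem 2 applies to given networks, but assumes exact evaluation of (5) and has a smoothing bias. Constants are not optimized, and we report no experiments. Fourier measurements, regularization by denoising, and exact recovery of continuous signal sets are not covered.

## 5 Broader impact

A Lipschitz reconstruction map limits how much a small change in the data can alter an image. It does not guarantee accuracy for signals that the prior represents poorly, so these results do not replace validation in applications such as medical imaging.

# Supplementary Material

Section A constructs the denoiser and proves Theorem 1. Section B proves Theorem 2. Section C proves Proposition 1 and Corollary 1. Section D states the standard facts (F1)–(F7). Throughout, $\nabla\Psi$ and $\Delta\Psi$ are the Jacobian and the componentwise Laplacian in $z$.

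## A Proof of Theorem 1

It suffices to construct the denoiser on $V=\operatorname{span}(S)$ and precompose it with the orthogonal projection onto $V$. For $x\in V$, the update (2) then involves only $A|_V$, which again satisfies Assumption 1. We therefore assume $n\le N$.

By (F1), there are an integer $k$ with $\log N\le k\le C\log N$ and points $u_s\in\mathbb R^k$ such that

$$\|s-s'\|\le\|u_s-u_{s'}\|\le2\|s-s'\|\qquad(s,s'\in S).$$

Extend $s\mapsto u_s$ to a $2$-Lipschitz map $\psi_{\rm e}:\mathbb R^n\to\mathbb R^k$, and $u_s\mapsto s$ to a $1$-Lipschitz map $\psi_{\rm d}:\mathbb R^k\to\mathbb R^n$.

Let $\eta=c/C_*$, where the large absolute constant $C_*$ is fixed at the end. No other constant depends on $\eta$. We assume $m\ge Ck/\eta^4$.

If $n<k/\eta^2$, take $D=I$. Then (3) holds, and (F3) gives $\|B\|\le C\eta$ with probability at least $1-2e^{-\eta^2m/2}$. All claims follow. From now on,

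$$k/\eta^2\le n\le N. \tag{6}$$

### A.1 Smoothing at an adaptive scale

For an $N$-point subset $X$ of a Euclidean space, define the seminorm

$$[z]=\max_{s\ne s'\in X}\frac{\langle z,s-s'\rangle}{\|s-s'\|}.$$

Since $[w]$ is a maximum of fewer than $N^2$ standard Gaussian variables, $\mathbb E[w]^4\le Ck^2$.

**Lemma 1.** *There is a $2$-Lipschitz map $Q$ such that, for all $z$ and all $s\in X$,*

$$Q(z)\in\operatorname{conv}\{s'\in X:\|s'-s\|\le8[z-s]\}.$$

*Proof.* Minimize

$$\Big\|\sum_{s'}\lambda_{s'}s'-2z\Big\|^2+\sum_{s'}\lambda_{s'}\|s'\|^2$$

over probability vectors $\lambda$ on $X$, and set $Q(z)=x=\sum\lambda_{s'}s'$. The minimum of the second term for a given $x$ is a closed convex function of $x$. Hence $Q(z)$ is a proximal map evaluated at $2z$, so it is well defined and $2$-Lipschitz.

By first-order optimality, every $s'$ with $\lambda_{s'}>0$ is a point of $X$ nearest to $2z-x$. Comparing it with $s$ gives

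$$\|s'-s\|^2\le4\langle s'-s,z-s\rangle-2\langle s'-s,x-s\rangle. \tag{7}$$

Let $b=\sum\lambda_{s'}\|s'-s\|$. Averaging (7) gives $b^2+2\|x-s\|^2\le4[z-s]\,b$, so $\|x-s\|\le2[z-s]$. Substituting this in (7) gives $\|s'-s\|\le8[z-s]$. ∎

Let $\psi$ be a $2$-Lipschitz map into a Euclidean space, and let $\|\cdot\|_*$ be a norm with $[z]\le\|z\|_*\le2\|z\|$. Put $f=\psi\circ Q$, which is $4$-Lipschitz, and define $\Psi$ by (5). Set

$$\sigma(z)=\frac1{\sqrt k}\min_{s\in X}\|z-s\|_*,\qquad \hat f(z)=\Psi(z,\sigma(z))\ \ (z\notin X),\qquad \hat f=\psi\ \text{ on }X. \tag{8}$$

The *cell* of $z\notin X$ is a pair $(s,\rho)$, where $s$ attains the minimum in (8) and $\rho\in2^{\mathbb Z}$ satisfies $\rho\le\sigma(z)<2\rho$. Call it *active* if some distance between two points of $X$ lies in $[\rho n^{-4},\rho n^4]$. The number of active cells is at most

$$N\binom N2(8\log_2n+1)\le N^7\le e^{7k}.$$

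**Lemma 2.** *Let $z\notin X$ have cell $(s,\rho)$, and evaluate $\Psi$ and its partial derivatives at $(z,\sigma)$ with $\sigma=\sigma(z)$.*

*(a) $\|\nabla\Psi\|\le4$, and $\sigma^{-1}\|\Psi-\psi(s)\|+\|\partial_\sigma\Psi\|+\sigma\|\Delta\Psi\|\le C\sqrt k$.*

*(b) If the cell is inactive, then $\|\nabla\Psi\|+\|\partial_\sigma\Psi\|\le Cn^{-3}$.*

*(c) The map $\hat f$ is $C$-Lipschitz. Along any Lipschitz curve $z(\theta)$, for almost every $\theta$, either $z(\theta)\in X$ and $\frac d{d\theta}\hat f(z)=0$, or*

$$\frac d{d\theta}\hat f(z)=\nabla\Psi\,\dot z+\dot\sigma\,\partial_\sigma\Psi,\qquad|\dot\sigma|\le\frac{\|\dot z\|_*}{\sqrt k}. \tag{9}$$

*Proof.* Write $Z=z+\sqrt t\,w$ and

$$\delta^2=\max_{\sigma^2\le t\le2\sigma^2}\mathbb E\|f(Z)-\psi(s)\|^2 .$$

Differentiating (5) and using the heat equation gives

$$\partial_\sigma\Psi=\frac2\sigma\big(2H_{2\sigma^2}f-H_{\sigma^2}f-\Psi\big),\qquad \Delta\Psi=\frac2{\sigma^2}\big(H_{2\sigma^2}f-H_{\sigma^2}f\big). \tag{10}$$

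Also $\nabla H_tf(z)\,v=t^{-1/2}\,\mathbb E\big[(f(Z)-\psi(s))\langle w,v\rangle\big]$. Consequently,

$$\|\Psi-\psi(s)\|\le\delta,\qquad\|\nabla\Psi\|\le\frac\delta\sigma,\qquad\|\partial_\sigma\Psi\|\le\frac{8\delta}\sigma,\qquad\|\Delta\Psi\|\le\frac{4\delta}{\sigma^2}.$$

Since $[z-s]\le\sigma\sqrt k$, we have $\mathbb E[Z-s]^4\le C\sigma^4k^2$. Lemma 1 gives $\|f(Z)-\psi(s)\|\le16[Z-s]$, so $\delta\le C\sigma\sqrt k$. Averaging preserves the Lipschitz constant of $f$, and (a) follows.

In an inactive cell, every $s'\in X$ has $\|s'-s\|<\rho n^{-4}$ or $\|s'-s\|>\rho n^4$. Each $s'$ appearing in Lemma 1 for the input $Z$ therefore satisfies

$$\|s'-s\|\le\rho n^{-4}+\frac{64[Z-s]^2}{\rho n^4}.$$

Thus $\delta\le C\sigma kn^{-4}\le C\sigma n^{-3}$, which proves (b).

Off $X$, formula (9) is the chain rule for the smooth function $\Psi$. By (a), $\hat f$ is locally $C$-Lipschitz there and continuous at the finitely many points of $X$. It is therefore $C$-Lipschitz everywhere. Finally, a Lipschitz function of $\theta$ has derivative zero almost everywhere on any set where it is constant. ∎

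We use two probability laws for a pair $(t,Z)$:

- Under $\nu_{z,\sigma}$, $t$ is uniform on $[\sigma^2,2\sigma^2]$ and $Z=z+\sqrt t\,w$.
- Under $\pi_{z_0,\rho}$, $t$ is uniform on $[\rho^2,8\rho^2]$ and $Z=z_0+\sqrt t\,w$.

For any Lipschitz $f$, set $\nabla f=0$ on the null set where $f$ is not differentiable. With $\nu=\nu_{z,\sigma}$, differentiation under the expectation and Gaussian integration by parts give

$$\nabla\Psi=\mathbb E_\nu\nabla f(Z),\qquad\partial_\sigma\Psi=\mathbb E_\nu\frac{\nabla f(Z)(Z-z)}\sigma,\qquad\Delta\Psi=\mathbb E_\nu\frac{\nabla f(Z)(Z-z)}t. \tag{11}$$

**Lemma 3.** *If $\rho\le\sigma\le2\rho$, then every measurable real function $\Phi(t,Z)$ satisfies*

$$\mathbb E_{\nu_{z,\sigma}}\Phi^2\le2+\frac{\|z-z_0\|^2}{2\rho^2}+\log\mathbb E_{\pi_{z_0,\rho}}e^{\Phi^2}.$$

*Proof.* The relative entropy of the first law with respect to the second is

$$\log\frac{7\rho^2}{\sigma^2}+\mathbb E_\nu\frac{\|z-z_0\|^2}{2t}\le2+\frac{\|z-z_0\|^2}{2\rho^2}.$$

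Apply (F6). ∎

### A.2 The decoder

**Lemma 4.** *There is a map $F:\mathbb R^k\to\mathbb R^n$ with $F(u_s)=s$ for all $s\in S$ and*

$$\tfrac13\|u-u'\|\le\|F(u)-F(u')\|\le C\|u-u'\|.$$

*Let $M=F(\mathbb R^k)$, and let $\Sigma$ be the closure of $\{(x-x')/\|x-x'\|:x\ne x'\in M\}$. Then $\operatorname{width}(\Sigma)\le C_0\sqrt k$ for an absolute constant $C_0\ge1$.*

*Proof.* Apply (8) with $X=\{u_s\}$, $\psi=\psi_{\rm d}$, and the Euclidean norm. Call the result $F_1$. Let $K_1$ be its set of difference quotients $(F_1(u)-F_1(u'))/\|u-u'\|$. We first bound the width of $K_1$.

For $\xi\in\mathbb R^n$, put

$$\Phi_\xi=\tfrac18\|\nabla f(Z)^{\mathsf T}\xi\|,\qquad\Gamma(\xi)=\sum_{(u_s,\rho)\text{ active}}\mathbb E_{\pi_{u_s,\rho}}e^{\Phi_\xi^2}\ \ge1 .$$

For standard Gaussian $\xi$, (F7) and the count of active cells give $\mathbb E\,\Gamma(\xi)\le e^{8k}$.

Move at unit speed through a point $u$ in an active cell $(u_s,\rho)$. By (9), (11), and Cauchy–Schwarz, the derivative of $\langle\xi,F_1\rangle$ is at most $C(\mathbb E_\nu\Phi_\xi^2)^{1/2}$ in absolute value. Here we used $\mathbb E_\nu\|Z-u\|^2\le2\sigma^2k$. Since $\|u-u_s\|\le2\rho\sqrt k$, Lemma 3 bounds this derivative by $C\sqrt{k+\log\Gamma(\xi)}$. In an inactive cell it is at most $Cn^{-3}\|\xi\|$. Integration along segments gives

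$$\sup_{v\in K_1}\langle\xi,v\rangle\le C\sqrt{k+\log\Gamma(\xi)}+Cn^{-3}\|\xi\|.$$

By Jensen's inequality, $\operatorname{width}(K_1)\le C\sqrt k$.

By (F5) and (6), there is a linear isometry $O:\mathbb R^k\to\mathbb R^n$ with $\sup_{v\in K_1}\|O^{\mathsf T}v\|\le C\eta$. Adapting [17], define

$$q(u)=u-\psi_{\rm e}(F_1(u)),\qquad F(u)=F_1(u)+Oq(u).$$

Both maps are $C$-Lipschitz, and $q(u_s)=0$, so $F(u_s)=s$.

Write $a=F_1(u)-F_1(u')$ and $b=q(u)-q(u')$. Then $\|u-u'\|\le2\|a\|+\|b\|$, and hence

$$\|F(u)-F(u')\|^2=\|a\|^2+\|b\|^2+2\langle O^{\mathsf T}a,b\rangle\ge\big(\tfrac15-C\eta\big)\|u-u'\|^2 .$$

This proves the lower bound when $C_*$ is large. Every unit secant of $M$ therefore has the form $\lambda(v+Ob')$ with $0\le\lambda\le3$, $v\in K_1$, and $\|b'\|\le C$. Thus $\operatorname{width}(\Sigma)\le3\operatorname{width}(K_1)+C\sqrt k$. ∎

### A.3 The denoiser and the contraction

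On $\mathbb R^n$, define

$$\|z\|_*=\sup_{v\in\Sigma}\langle v,z\rangle+\frac1\eta\sqrt{\frac kn}\,\|z\|. \tag{12}$$

By (6) and $S\subset M$, this norm is admissible in (8) for $X=S$. Let $E=\hat f$ be the resulting map for $\psi=\psi_{\rm e}$, and set

$$D=F\circ E .$$

The map $D$ is $C$-Lipschitz, fixes $S$, and has range in $M$.

To verify (3), let $s\in S$ and let $s'$ be a $\|\cdot\|_*$-nearest point of $S$ to $z$. Lemma 2(a) gives $\|D(z)-s'\|\le C\|z-s\|_*$. Also $\|s'-s\|\le\|s'-s\|_*\le2\|z-s\|_*$. Since $\mathbb E\|w\|_*^2\le Ck/\eta^2$, inequality (3) follows.

The next lemma is proved in Section A.4. It does not depend on the construction above or on (6).

**Lemma 5.** *Let $f:\mathbb R^n\to\mathbb R^d$ be $4$-Lipschitz, with smoothing $\Psi$. Let $k\ge\max\{d,\log n\}$ and $0<\eta\le1/20$. Fix a symmetric subset $K$ of the unit ball with $\operatorname{width}(K)\le C_0\sqrt k$, and a list of at most $e^{7k}$ pairs $(s,\rho)$. Call $(z,\sigma)$* regular *if, for some listed pair and some $h\in\mathbb R^n$, $r\in\mathbb R^m$,*

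$$\rho\le\sigma\le2\rho,\qquad z=s+h+A^{\mathsf T}r,\qquad\max\Big\{\frac{\|h\|}\rho,\ \frac{\|r\|}\rho,\ \rho\|\Delta\Psi(z,\sigma)\|\Big\}\le20\eta\sqrt m .$$

*Under Assumption 1 with $m\ge Ck/\eta^4$, the following hold with probability at least $1-Ce^{-\eta^2m/C}$:*

*(i) $\big|\|Av\|-\|v\|\big|\le\eta/5$ for all $v\in K+K$;*

*(ii) $\|\nabla\Psi(z,\sigma)A^{\mathsf T}\|\le C$ for all regular $(z,\sigma)$;*

*(iii) $\|\nabla\Psi(z,\sigma)Bv\|\le C\eta$ for all regular $(z,\sigma)$ and all $v\in K$.*

Apply it to the encoder, with $K=\Sigma$ and the list of active cells. Intersect its event with that of (F3), with deviation $\eta\sqrt m$. The rest of the proof is deterministic.

**Step 1: bounds on the matrix.** By (i) and polarization,

$$\tfrac12\le\|Av\|^2\le4,\qquad|\langle v',Bv\rangle|\le\eta\qquad(v,v'\in\Sigma).$$

This proves part (a) of the theorem.

We also have $\|A\|\le\sqrt{n/m}+2$, and $\|Bv\|\le C(\sqrt{n/m}+\eta)$ for $v\in\Sigma$. For $m\le n$, the latter follows from $\|Bv\|\le1+2\|A\|$. For $m>n$, it follows from the two-sided bound in (F3). Substituting in (12) gives

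$$\|Bv\|_*\le C\eta\quad(v\in\Sigma),\qquad\|A^{\mathsf T}\beta\|_*\le C\|\beta\|\quad(\beta\in\mathbb R^m). \tag{13}$$

**Step 2: inputs to the denoiser.** Let $z=x+A^{\mathsf T}r\notin S$, with $x\in M$ and $r\in\mathbb R^m$ arbitrary. Let $(s,\rho)$ be its cell and $\sigma=\sigma(z)$. We claim that $(z,\sigma)$ is regular whenever the cell is active.

Lemma 2(a) gives the Laplacian condition, since $C\sqrt k\le20\eta\sqrt m$. By (12),

$$\|z-s\|\le\eta\sigma\sqrt n,\qquad\sup_{v\in\Sigma}\langle v,z-s\rangle\le\sigma\sqrt k .$$

If $n\le64m$, use the representation $z=s+(z-s)+A^{\mathsf T}0$. It suffices because $\|z-s\|\le16\eta\rho\sqrt m$.

If $n>64m$, put $h=x-s$, so that $h=\|h\|v$ for some $v\in\Sigma$. Then

$$\|h\|=\langle v,z-s\rangle-\langle Av,r\rangle\le\sigma\sqrt k+2\|r\|.$$

Using (F3) and $\sqrt k\le\eta\sqrt n$, we obtain

$$\big(\sqrt{n/m}-2\big)\|r\|\le\|A^{\mathsf T}r\|\le\|z-s\|+\|h\|\le2\eta\sigma\sqrt n+2\|r\|.$$

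Therefore $\|r\|\le4\eta\sigma\sqrt m$ and $\|h\|\le9\eta\sigma\sqrt m$. Since $\sigma<2\rho$, the claim follows.

In an inactive cell, $\|\nabla\Psi\|\le Cn^{-3}$, whereas $\|A\|$ and $\|Bv\|$ are at most $C\sqrt n$. Because $n\ge\eta^{-2}$, the bounds in (ii) and (iii) hold there too. They thus hold at $(z,\sigma(z))$ for every $z\in(M+\operatorname{Im}A^{\mathsf T})\setminus S$.

**Step 3: integration.** Let $x=F(u)$ and $x'=F(u')$. For $\theta\in[0,1]$, put

$$x(\theta)=F\big(u+\theta(u'-u)\big),\qquad y(\theta)=y+\theta(y'-y),\qquad z(\theta)=x(\theta)+A^{\mathsf T}\big(y(\theta)-Ax(\theta)\big).$$

By Lemma 4, almost everywhere $\|\dot x\|\le C\|x-x'\|$ and $\dot x/\|\dot x\|\in\Sigma$. Since $\dot z=B\dot x+A^{\mathsf T}\dot y$, Lemma 2, Step 2, and (13) give

$$\Big\|\frac d{d\theta}E(z(\theta))\Big\|\le\|\nabla\Psi\,\dot z\|+C\|\dot z\|_*\le C\eta\|x-x'\|+C\|y-y'\|$$

for almost every $\theta$ with $z(\theta)\notin S$. The derivative vanishes at almost every other $\theta$. Integrate, apply the Lipschitz map $F$, and choose $C_*$ large enough. This proves (4) on all of $M$.

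The set $M$ is a bi-Lipschitz image of $\mathbb R^k$, so it is complete, and $T_y$ maps $\mathbb R^n$ into $M$. Banach's theorem gives a unique fixed point. Applying (4) to two fixed points gives $\|\bar x(y)-\bar x(y')\|\le2C\|y-y'\|$. Finally, $T_{As}(s)=D(s)=s$. Since $\eta^2m\ge Ck$, the prefactor in the failure probability can be absorbed into the exponent. ∎

### A.4 Technical Lemmas for the Proofs of Theorems 1 and 2

In this section $G$ is an $n\times m$ standard Gaussian matrix. We first show that every vector $G\omega$ with $\|\omega\|=1$ is close to any prescribed set of typical Gaussian vectors, at a distance independent of $n$. The argument is Schechtman's [24].

**Lemma 6.** *Let $\mathcal T\subset\mathbb R^n$ have standard Gaussian measure at least $1/2$. With probability at least $1-e^{-\ell}$,*

$$\sup_{\|\omega\|=1}\operatorname{dist}(G\omega,\mathcal T)\le C(\sqrt m+\sqrt\ell).$$

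*Proof.* The function $\varphi=\operatorname{dist}(\cdot,\mathcal T)$ is $1$-Lipschitz with median zero, so $\mathbb E\varphi(w)\le C$. For unit vectors $\omega,\omega'$, the vectors $U=G(\omega+\omega')/2$ and $V=G(\omega-\omega')/2$ are independent. Given $U$, the increment

$$\varphi(G\omega)-\varphi(G\omega')=\varphi(U+V)-\varphi(U-V)$$

is an odd, $2$-Lipschitz function of $V$. It is therefore centered and subgaussian with parameter $\|\omega-\omega'\|$. Dudley's bound gives $\mathbb E\sup_\omega\varphi(G\omega)\le C\sqrt m$. The supremum is a $1$-Lipschitz function of $G$, so concentration finishes the proof. ∎

The central estimate allows the point at which the Jacobian is evaluated to depend on $G$.

**Lemma 7.** *Let $f$ and $k$ be as in Lemma 5, and let $m\ge2$. Fix $s\in\mathbb R^n$, $\rho>0$, $0<\kappa\le1$, a unit vector $\beta\in\mathbb R^m$, and $\ell\ge k$. With probability at least $1-Ce^{-\ell}$,*

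$$\|\nabla\Psi(z,\sigma)G\beta\|\le C\Big(\sqrt\ell+\kappa\sqrt m+\frac{\|h\|}\rho\Big)+\rho\|\Delta\Psi(z,\sigma)\|$$

*simultaneously for all $\sigma\in[\rho,2\rho]$ and all $z=s+h+G\alpha$ with $h\in\mathbb R^n$ and $\|\alpha\|\le\kappa\rho$.*

*Proof.* Replacing $f$ by $f(s+\rho\,\cdot)/\rho$, assume $s=0$ and $\rho=1$. Let $\xi=G\beta$. This vector is independent of the restriction of $G$ to $\beta^\perp$.

*Fixed amplitudes.* Fix $|a|\le\kappa$ and $0\le b\le\kappa$. With $t$ uniform on $[1,8]$, define

$$\Gamma(\xi,\zeta)=\mathbb E_{t,w}\exp\Big(\frac1{144}\Big\|\nabla f\big(a\xi+b\zeta+\sqrt t\,w\big)\Big(\xi-\frac{aw}{\sqrt t}\Big)\Big\|^2\Big).$$

Suppose that $\xi,\zeta,w$ are independent standard Gaussian vectors. Given $t$, the vectors $a\xi+b\zeta+\sqrt t\,w$ and $\xi-aw/\sqrt t$ have zero cross-covariance, so they are independent. The second has covariance at most $2I$. Since $4\sqrt2/12<1/2$, fact (F7) gives $\mathbb E\,\Gamma\le e^k$.

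By Markov's inequality, $\mathbb E_\zeta\Gamma(\xi,\zeta)\le e^{k+3\ell}$ except with probability $e^{-3\ell}$ over $\xi$. For every such $\xi$, the set

$$\mathcal T=\{\zeta:\Gamma(\xi,\zeta)\le2e^{4\ell}\}$$

has Gaussian measure at least $1/2$. Condition on $\xi$ and apply Lemma 6 on $\beta^\perp$. Except with total probability $2e^{-3\ell}$, every unit vector $\omega\perp\beta$ admits a $\zeta$ such that

$$\Gamma(\xi,\zeta)\le2e^{4\ell},\qquad\|G\omega-\zeta\|\le C(\sqrt m+\sqrt\ell). \tag{14}$$

*All amplitudes.* There are at most $6n^2\le6e^{2\ell}$ admissible pairs $(a,b)$ in the grid $(\kappa/n)\mathbb Z^2$. With probability at least $1-Ce^{-\ell}$, statement (14) holds for all of them, and also $\|G\|\le\sqrt n+\sqrt m+\sqrt{2\ell}$. We work on this event.

Given $\alpha$, choose a grid pair and a unit vector $\omega\perp\beta$ with $\|\alpha-a\beta-b\omega\|\le2\kappa/n$. Take $\zeta$ from (14), and put $z_0=a\xi+b\zeta$. Then

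$$\|z-z_0\|\le\|h\|+\frac{2\kappa}n\|G\|+b\|G\omega-\zeta\|\le\|h\|+C(\sqrt\ell+\kappa\sqrt m). \tag{15}$$

*Change of measure.* By (11), with $\nu=\nu_{z,\sigma}$,

$$\nabla\Psi\,\xi-a\,\Delta\Psi=\mathbb E_\nu\Big[\nabla f(Z)\Big(\xi-\frac{a(Z-z_0)}t\Big)\Big]+a\,\mathbb E_\nu\frac{\nabla f(Z)(z-z_0)}t .$$

The last term has norm at most $4\|z-z_0\|$. Let $\Phi(t,Z)$ be the norm of the vector in square brackets, divided by $12$. Then $\mathbb E_{\pi_{z_0,1}}e^{\Phi^2}=\Gamma(\xi,\zeta)$, so Lemma 3 and (14) give

$$\mathbb E_\nu\Phi\le C\big(\sqrt\ell+\|z-z_0\|\big).$$

Together with (15) and $|a|\le1$, this proves the lemma. ∎

**Proof of Lemma 5.** Part (i) follows from (F4). For the other parts, put $G=\sqrt m\,A^{\mathsf T}$, $\alpha=r/\sqrt m$, and $\kappa=20\eta$.

For (ii), apply Lemma 7 with $\ell=4m$ to every listed pair and every $\beta$ in a $1/2$-net of the unit sphere of $\mathbb R^m$. There are at most $e^{7k}5^m\le e^{3m}$ choices. Except with probability $Ce^{-m}$, every regular pair satisfies $\|\nabla\Psi\,G\beta\|\le C\sqrt m$ on the net. Hence $\|\nabla\Psi\,G\|\le C\sqrt m$.

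For (iii), first fix a unit vector $v$. Let $p=G^{\mathsf T}v$, let $p'$ be an independent standard Gaussian vector in $\mathbb R^m$, and set

$$G'=G+v(p'-p)^{\mathsf T}.$$

Then $G'$ is standard Gaussian and independent of $p$. Moreover,

$$G\alpha=G'\alpha+\langle p-p',\alpha\rangle v,\qquad Bv=\Big(1-\frac{\langle p-p',p\rangle}m\Big)v-\frac{G'p}m. \tag{16}$$

Gaussian tail bounds show that, except with probability $Ce^{-\eta^2m}$,

$$\|p\|+\|p'\|\le C\sqrt m,\qquad\Big|1-\frac{\langle p-p',p\rangle}m\Big|\le C\eta .$$

By the first identity in (16), every regular pair then has a representation $z=s+h'+G'\alpha$ with $\|h'\|\le C\eta\rho\sqrt m$.

Conditionally on $p$, apply Lemma 7 to $G'$, with $\beta=p/\|p\|$ and $\ell=\eta^2m$, for every listed pair. That lemma is uniform in the shift, so $h'$ may depend on $G'$. On the intersection of these events, $\|\nabla\Psi\,G'\beta\|\le C\eta\sqrt m$ at every regular pair. The second identity in (16) and $\|\nabla\Psi\|\le4$ now give

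$$\|\nabla\Psi\,Bv\|\le C\eta\quad\text{at every regular pair}, \tag{17}$$

except with probability $Ce^{7k-\eta^2m}$. This event depends only on $A$. By homogeneity, the same bound holds for any fixed $\|v\|\le1$.

By (F2), $K$ has an $\eta$-net with at most $e^{Ck/\eta^2}$ points. Since $m\ge Ck/\eta^4$, inequality (17) holds on the whole net except with probability $Ce^{-\eta^2m/2}$.

Write an arbitrary $v\in K$ as $v_0+v_1$, with $v_0$ in the net and $\|v_1\|\le\eta$. Part (i) gives $\|Av_1\|\le2\eta$, and part (ii) gives

$$\|\nabla\Psi\,Bv_1\|\le4\|v_1\|+\|\nabla\Psi\,A^{\mathsf T}\|\,\|Av_1\|\le C\eta .$$

This proves (iii). ∎

## B Proof of Theorem 2

Put $\eta=1/(C_1L)$, so that $R=\eta\sigma\sqrt m$. Apply Lemma 5 to $f/L$, with $K$ the closure of $K_F$ and the single pair $(0,\sigma)$. Consider the latent update

$$\widetilde T_y(u)=\Psi\big(F(u)+A^{\mathsf T}(y-AF(u)),\ \sigma\big),$$

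which maps the ball $\|u\|\le R$ into itself.

On this ball $\|F(u)\|\le R$, and part (i) gives $\|AF(u)\|\le2R$. Thus $\|y-AF(u)\|\le5R$ when $\|y\|\le3R$. By (10), $\sigma\|\Delta\Psi\|\le4R/\sigma=4\eta\sqrt m$. All inputs to $\Psi$ are therefore regular. Integrating (ii) and (iii) along segments gives

$$\|\widetilde T_y(u)-\widetilde T_{y'}(u')\|\le CL\eta\|u-u'\|+CL\|y-y'\| .$$

Choose $C_1\ge20$ so that $CL\eta\le1/2$, and let $\bar u$ be the fixed point of $\widetilde T_y$. Fixed points of $T_y$ are exactly the images under $F$ of fixed points of $\widetilde T_y$, so $\bar x=F(\bar u)$ is the only one.

For $j\ge1$ we have $x^j=F(u^j)$, where $\|u^1\|\le R$ and $u^{j+1}=\widetilde T_y(u^j)$. This gives the rate. Finally, $\widetilde T_{Ax^*}(u^*)=\Psi(x^*,\sigma)$ and $\|Ax^*+e\|\le3R$, so

$$\|\bar u-u^*\|\le\tfrac12\|\bar u-u^*\|+CL\|e\|+\|\Psi(x^*,\sigma)-u^*\| .$$

Rearrange and use that $F$ is $1$-Lipschitz. ∎

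## C Proofs of Proposition 1 and Corollary 1

**Proposition 1.** Since $m<\dim S$, the set $\operatorname{conv}S$ contains a nontrivial segment on which $A$ is constant.

The equation $D(x)=z$ is equivalent to $x=z+(I-D)(x)$. It has a solution by Brouwer's theorem when $I-D$ is bounded, and by Banach's theorem when $I-D$ is a contraction. In both cases $D$ is surjective.

A continuous monotone map on $\mathbb R^n$ is maximally monotone, so the closure of its range is convex [26]. This closure contains the segment above. Since S-REC passes to closures, (a) follows.

The fixed-point set of a nonexpansive map is convex [26], so it also contains the segment. Take $y$ to be the value of $A$ on the segment. Then every point of the segment is fixed by $T_y$, which proves (b). ∎

**Corollary 1.** Let $S$ be the image under $\mathsf W$ of an $(\varepsilon/L)$-net of the latent ball, adding a second point if needed. Then $\log N\le Cd\log(2+LR/\varepsilon)$. Apply Theorem 1 with $c=1/2$.

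Let $s\in S$ be nearest to $x^*$, so that $\|x^*-s\|\le\min_u\|x^*-\mathsf W(u)\|+\varepsilon$. With probability at least $1-e^{-m/2}$, we have $\|A(x^*-s)\|\le2\|x^*-s\|$. Since $T_{As}(s)=s$, inequality (4) gives

$$\|x^j-s\|\le\tfrac12\|x^{j-1}-s\|+C\big(\|x^*-s\|+\|e\|\big).$$

Iterate and use the triangle inequality. ∎

## D Background Material

The following results are standard. See [15, 17] for (F1), [25] for (F2)–(F5), and [22] for (F6).

**(F1) Johnson–Lindenstrauss and Kirszbraun.** Any $N$ Euclidean points embed in $\mathbb R^{O(\log N)}$ with distortion at most $2$. A Lipschitz map from a subset of one Euclidean space to another extends to the whole space with the same constant.

**(F2) Gaussian concentration, Dudley, and Sudakov.**

- If $\varphi$ is $1$-Lipschitz, then $\mathbb P(\varphi(w)>\mathbb E\varphi(w)+u)\le e^{-u^2/2}$.
- A continuous centered process on the unit sphere of $\mathbb R^m$, whose increments are subgaussian with parameter $\|\omega-\omega'\|$, has expected supremum at most $C\sqrt m$.
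- A bounded set $K$ contains an $\eta$-net of size at most $\exp(C\operatorname{width}(K)^2/\eta^2)$.

**(F3) Singular values.** With probability at least $1-2e^{-u^2/2}$, all $\min\{m,n\}$ singular values of an $n\times m$ standard Gaussian matrix lie between $|\sqrt n-\sqrt m|-u$ and $\sqrt n+\sqrt m+u$.

**(F4) Matrix deviation.** Let $K$ be a symmetric subset of the ball of radius $2$. Under Assumption 1, with probability at least $1-2e^{-u^2}$,

$$\sup_{v\in K}\big|\|Av\|-\|v\|\big|\le C\,\frac{\operatorname{width}(K)+u}{\sqrt m}.$$

**(F5) Random projections.** Let $K\subset\mathbb R^n$ be a symmetric subset of the ball of radius $b$, and let $1\le k\le n$. There is a linear isometry $O:\mathbb R^k\to\mathbb R^n$ with

$$\sup_{v\in K}\|O^{\mathsf T}v\|\le C\,\frac{\operatorname{width}(K)+b\sqrt k}{\sqrt n}.$$

**(F6) Donsker–Varadhan.** For probability laws $\nu,\pi$ and measurable $\varphi\ge0$,

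$$\mathbb E_\nu\varphi\le\mathrm{KL}(\nu\,\|\,\pi)+\log\mathbb E_\pi e^\varphi .$$

**(F7) Gaussian quadratic forms.** If a matrix $J$ has rank at most $k$ and $\|J\|\le1/2$, then $\mathbb Ee^{\|Jw\|^2}\le2^{k/2}\le e^k$. This follows from the singular value decomposition and $\mathbb Ee^{w_1^2/4}=\sqrt2$.
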